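# THE SPECTRUM IDENTIFIES LOW-RANK COMPLETIONS BELOW A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two low-rank matrices can agree on every observed entry, share their spectrum, and still differ on the missing entries. A recent Gram construction reaches such a pair by reversing a training schedule. We determine, for every observation pattern, when a generic matrix belongs to such a pair. Let $\delta$ be the dimension of its set of rank-$r$ completions. A generic rectangular matrix is the only completion with its singular values if and only if $\delta<r$, and then any $\delta+1$ of them identify it. For Gram matrices of rank at least two, the threshold is the same, lowered by one when the observations locally fix the diagonal. The mechanism is a *spectral stress*, a matrix supported on the observed entries that two isospectral completions must share. We also compute the dimension of generic isospectral families, and show that only functions of the trace can stay constant on a generic flexible family.

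## 1 INTRODUCTION

Rank, norms and eigenvalues are the usual way to describe which completion a matrix factorization has learned. Anonymous (2027) shows that they can miss a change entirely: two orders of one schedule reach different Gram completions with equal spectra. That construction observes two principal blocks, one of them the identity. We ask which observation patterns allow isospectral completions of typical data.

Counting suggests an answer, since the completions have $\delta$ degrees of freedom and the spectrum supplies $r$ equations. Two things could make the count wrong. The equations might be dependent for a particular pattern. Even a surplus of equations might leave a second, distant solution, as surplus observed entries often do. We prove that the trace causes the only dependence, and that one surplus equation from the full spectrum removes every distant solution.

The surplus equation produces a matrix, supported on the observed entries, whose eigenvectors include those of both completions. This forces most eigenvectors of one completion to be orthogonal to those of the other. The orthogonality must survive a large family of row rescalings, which is possible only if the completions coincide.

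We make three contributions:

- We give a necessary and sufficient condition for entries and spectrum to identify a generic matrix. It covers every mask, for Gram and rectangular matrices.
- We show that part of the spectrum suffices: any $\delta+1$ singular values, or any $\delta+2$ Gram eigenvalues.
- We compute the dimension of isospectral families, identify the spectral statistics that a flexible mask can fix, and bound prediction differences by spectral differences.

## 2 RELATED WORK

**Isospectral selection.** Anonymous (2027) studies how training moves within a family of completions that all share one spectrum, and notes that this identity relies on the observation pattern. We study the families themselves, for arbitrary patterns.

**Completion and rigidity.** Singer & Cucuringu (2010) and Király et al. (2015) test finite completability by a Jacobian rank and uniqueness by stress matrices. Garamvölgyi et al. (2025) give graph conditions for symmetric completability. The stress test for uniqueness is not necessary (Gortler et al., 2018, Section 7.3). We borrow two ideas from rigidity theory. Connelly (2005) transfers stresses between equivalent configurations, and Gortler et al. (2010) produce a second solution by a mod-two degree. Once the spectrum is known, we show that Jacobian ranks decide uniqueness in both directions.

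**Inverse eigenvalue problems.** Friedland (1977) studies the assignment of a spectrum through diagonal entries, and Cobb et al. (2026) study isospectral diagonal perturbations. Helton et al. (1997) show that a generic translate of a complex linear space of $n\times n$ matrices attains almost every spectrum exactly when the space has dimension at least $n$ and is not traceless. Our dimension formula is a counterpart for the curved sets of low-rank completions. Its passage to diagonals in a generic basis follows that work and the symmetric version of Helmke et al. (2006). Chu et al. (2004) compute completions with prescribed eigenvalues. Our main results concern global uniqueness at any rank.

**Spectra from few entries.** Khetan & Oh (2019) estimate Schatten norms from fewer random entries than completion requires. Corollary 4 shows that, apart from the trace, exact values require finite completability.

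## 3 COMPLETIONS AND THEIR SPECTRAL RESPONSE

### 3.1 THE OBSERVATIONS AND THE COMPARISON

In the *rectangular model*, $M$ is a real $n_1\times n_2$ matrix of rank $r\ge1$. In the *Gram model*, it is positive semidefinite, of size $n\times n$ and rank $r\ge2$. These matrices form a manifold of dimension $N=r(n_1+n_2-r)$ or $N=nr-\binom r2$, respectively. Write

$$M=U\Lambda V^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r),$$

where the *frames* $U,V$ have orthonormal columns $u_i,v_i$, and $V=U$ in the Gram model. We call $\lambda$ the spectrum.

A mask $G$ is any set of positions, symmetric in the Gram model. A *completion* of $M$ is a matrix $M'$ of rank at most $r$ with $M'_G=M_G$. In the Gram model it must also be positive semidefinite. A property is *generic* if it fails only on a semialgebraic set of dimension below $N$. It then holds almost surely when the factors are drawn from a density.

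The tangent space at $M$ is

$$T=\{X:(I-UU^\top)X(I-VV^\top)=0\},\tag{1}$$

with $X$ symmetric in the Gram model. A *flex* is an $X\in T$ with $X_G=0$. Two integers describe the mask:

- $\delta$ is the generic dimension of the space of flexes, and hence of the set of completions.
- $t=1$ in the Gram model if all flexes of a generic matrix have zero diagonal, as happens when the diagonal is observed. Otherwise $t=0$. In the rectangular model $t=0$.

Both are given, with probability one, by Jacobian ranks at random factors.

### 3.2 SPECTRAL STRESSES

At a simple spectrum, a tangent vector $X$ changes $\lambda_i$ at rate $u_i^\top Xv_i$. Suppose a combination of these rates is fixed by the observed entries:

$$\langle\Omega,X\rangle=\sum_i d_i\,u_i^\top Xv_i\qquad\text{for all }X\in T.\tag{2}$$

Here $\Omega$ is supported on $G$, and symmetric in the Gram model. By Eq. (1), this is equivalent to

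$$\Omega v_i=d_iu_i,\qquad \Omega^\top u_i=d_iv_i\qquad(1\le i\le r).\tag{3}$$

We call $\Omega$ a *spectral stress* with *weight* $d$. Ordinary stresses have $d=0$. By linear duality, $d$ is a weight exactly when it is orthogonal to $\operatorname{diag}(U^\top XV)$ for every flex $X$.

## 4 IDENTIFICATION BY THE SPECTRUM

### 4.1 TWO OBSERVED BLOCKS

The mask of Anonymous (2027) observes the two diagonal $2\times2$ blocks of a rank-two $4\times4$ Gram matrix, so $\delta=t=1$. Let the blocks have eigenvalues $a_1,a_2$ and $b_1,b_2$. If $\theta$ is the angle between the principal axes of the two factors, then

$$\operatorname{tr}M^2=a_1^2+a_2^2+b_1^2+b_2^2+(a_1+a_2)(b_1+b_2)+(a_1-a_2)(b_1-b_2)\cos2\theta.$$

The trace is fixed. An identity block removes the last term, making all completions isospectral. For generic blocks the spectrum determines $\cos 2\theta$, which leaves four relative rotations and four relative reflections. This mask lies exactly on the threshold $\delta+t=r$ below.

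### 4.2 THE THRESHOLD THEOREMS

For $K\subseteq\{1,\dots,r\}$ of size $k$, write $\lambda_K=(\lambda_i)_{i\in K}$.

**Theorem 1 (Dimension of isospectral families).** *In either model, fix any mask and any $K$. Near a generic $M$, the completions with the same $\lambda_K$ form a manifold of dimension*

$$\delta-\min\{\delta,\,k,\,r-t\}.$$

**Theorem 2 (Sharp identification threshold).** *In either model, fix any mask and let $M$ be generic.*

*(a) $M$ is the only completion with its spectrum if and only if $\delta+t<r$.*

*(b) If $\delta+t=r$, the number of completions with that spectrum is finite and at least two.*

*(c) $M$ is the only completion with its values $\lambda_K$ whenever $k\ge\delta+1$ in the rectangular model, or $k\ge\delta+2$ in the Gram model.*

Only $M$ needs to be generic; the competing completion is arbitrary. Appendix A proves Theorem 1. Appendix B proves the uniqueness statements, and Appendix C proves the converse.

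**What the spectrum is worth.** Deleting an observation raises $\delta$ by at most one. Thus any rectangular mask with $\delta=0$ can lose any $r-1$ entries and still identify a generic matrix with known singular values. This holds even if the original mask allowed many completions. Since $\delta\ge N-|G|$, the least possible number of entries is exactly $N-r+1$.

**Beyond the threshold.** The rank-three mask of Anonymous (2027) has $\delta=3$ and $t=1$. Its isospectral families are curves for generic data, whereas the identity block makes them three-dimensional.

## 5 WHAT SPECTRAL SUMMARIES DETECT

Below the threshold, a change in predictions must appear in the training residual or in the spectrum.

**Corollary 3 (Spectral control of predictions).** *Suppose $\delta+t<r$ and $M$ is generic. There is $C_M<\infty$ such that every $M'$ of rank at most $r$, positive semidefinite in the Gram model, satisfies*

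$$\|M'-M\|_F\le C_M\big(\|M'_G-M_G\|+\|\lambda(M')-\lambda(M)\|\big).$$

A single statistic already detects any flexibility.

**Corollary 4 (Only the trace can be fixed).** *Suppose $\delta>0$. Let $f$ be a smooth function of simple spectra whose gradient is almost everywhere nonzero. If $t=1$, assume also that the gradient is almost nowhere parallel to $\mathbf 1=(1,\dots,1)$. Then $f$ is nonconstant on the completions of almost every $M$.*

This covers the operator and Frobenius norms, and the nuclear norm in the rectangular model. In particular, no flexible mask makes all completions of generic data isospectral. Appendix C proves both corollaries.

## 6 DISCUSSION AND LIMITATIONS

Isospectral selection has two possible sources. The mask may leave at least as much freedom as the spectrum can remove, or the matrices may be special. Below the threshold, only the second source is available, whatever schedule or optimizer is used.

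Genericity is a real restriction. An implicit bias may send two training runs to special matrices. The theorems apply when one of the compared matrices is generic, such as a random teacher. The constant $C_M$ is not uniform, and we give no efficient recovery algorithm.

The classification is complete for the full spectrum. For partial spectra, fewer than $\delta$ values never suffice, but we leave two cases undecided. One is $k=\delta<r-t$. The other is $k=\delta+1<r$ in the Gram model, where we expect uniqueness.

## 7 CONCLUSION

Observed entries and the spectrum identify a generic low-rank matrix exactly when $\delta+t<r$. At equality, finitely many alternatives remain, and beyond it they form continuous families. The combinatorics of the mask enters only through the two integers $\delta$ and $t$.

## A THE SPECTRAL FREEDOM OF A MASK

**Standard facts.** We use the following semialgebraic facts (Bochnak et al., 1998; van den Dries, 1998).

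- A semialgebraic subset of a manifold either has interior or has lower dimension and measure zero.
- A semialgebraic relation has a semialgebraic selection.
- A semialgebraic map is smooth on a dense open set, and preserves dimension if it is injective.
- The points where a smooth semialgebraic map has rank below $h$ have an image of dimension below $h$.

For a smooth family of linear maps $A_s$ of constant rank, we also use

$$\dot A_0(\ker A_0)\subseteq\operatorname{im}A_0.\tag{4}$$

To see this, extend a kernel vector smoothly and differentiate $A_sx_s=0$.

Generically, $\lambda$ is simple, $U$ and $V$ have no zero entry, and any $r$ rows of either are independent. We refer to the last property as *general position*.

**Rescaling.** For positive diagonal $D_1,D_2$, write $D\cdot M=D_1^{1/2}MD_2^{1/2}$. In the Gram model take $D_1=D_2=D$. The flexes of $D\cdot M$ are the matrices $D\cdot X$, where $X$ is a flex of $M$. Put

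$$L=\{U^\top XV:X\text{ a flex}\}.$$

The space of weights is $\mathcal S=(\operatorname{diag}L)^\perp$. It depends on the frames and not on $\lambda$.

**Lemma A.1.** *Generically, $\dim L\ge\min\{\delta,r\}$. In the Gram model, generically $\mathbf 1\in\mathcal S$ if and only if $t=1$.*

*Proof.* If $X\mapsto U^\top XV$ is injective on flexes, then $\dim L=\delta$. Otherwise take $X\ne0$ in its kernel. By Eq. (1), $X=XVV^\top+UU^\top X$. After transposing if necessary, $Z=XV$ is nonzero, and $U^\top Z=0$. Let $x_a,z_a\in\mathbb R^r$ be the rows of $U,Z$.

At a generic point, the map $X\mapsto U^\top D_1XD_2V$ has constant rank for $D$ near $I$. We apply Eq. (4) to the $a$th entry of $D_1$.

In the rectangular model this gives $x_az_a^\top\in L$. By general position, $Z$ has more than $r$ nonzero rows. Any $r$ of them give independent matrices $x_az_a^\top$.

In the Gram model it gives $S_a=x_az_a^\top+z_ax_a^\top\in L$. Suppose the $S_a$ have a basis indexed by $B$, with $|B|<r$. Let $\Pi$ project orthogonally onto $\{x_a:a\in B\}^\perp$. General position gives $\Pi x_a\neq0$ for $a\notin B$. Every $\Pi S_a\Pi$ vanishes, so $\Pi z_a=0$ for $a\notin B$. Then $U^\top Z\Pi=0$ gives $\Pi z_a=0$ on $B$ as well. Hence $\Pi S_a=0$ for the basis, and so for all $a$. Since $\Pi S_a=(\Pi x_a)z_a^\top$, we get $z_a=0$ off $B$. Now $U^\top Z=0$ forces $Z=0$, a contradiction.

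Finally, $\mathbf 1\in\mathcal S$ means that all flexes are traceless, which holds if $t=1$. If $t=0$, some flex has nonzero diagonal, so a suitable rescaling has nonzero trace. Adjoining the trace to the observations therefore raises the Jacobian rank to $N-\delta+1$ at one factor. The Jacobian is polynomial in the factor, so this holds generically. □

**Lemma A.2.** *Let $\delta>0$ and fix $d\ne0$. Unless $t=1$ and $d\parallel\mathbf 1$, the frames with $d\in\mathcal S$ form a null set.*

*Proof.* Lemma A.1 handles $d\parallel\mathbf 1$ in the Gram model. In the other cases, suppose $d\in\mathcal S$ on an open set of frames. Rotate the frames within their spans. By analyticity, $L$ is orthogonal to $O\operatorname{diag}(d)O'^\top$ for all $O,O'\in SO(r)$, with $O=O'$ in the Gram model. Fix a flex $X\neq0$.

In the Gram model, the span of these matrices contains all traceless symmetric matrices, since those form an irreducible nontrivial representation. So $L\subseteq\mathbb RI$ throughout the open set. Thus $U^\top DXDU$ and $U^\top DU$ are linearly dependent for $D$ near $I$. This is a polynomial condition, so it holds for every diagonal $D$. Support $D$ on a set $B$ of $r$ indices with $X_{BB}\ne0$. Then $X_{BB}$ is a multiple of $D_{BB}^{-1}$ for every positive $D_{BB}$, which is impossible for $r\ge2$.

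In the rectangular model with $r\ne2$, the group $SO(r)^2$ acts irreducibly on $\mathbb R^{r\times r}$. So $L=0$, contrary to Lemma A.1.

For $r=2$, the only proper nonzero invariant subspaces are the multiples of rotations and the multiples of reflections. Every element of $L$ is therefore a multiple of an orthogonal matrix. With $Y=U^\top D_1XD_2V$, the matrix

$$(U^\top D_1U)^{-1}Y(V^\top D_2V)^{-1}Y^\top$$

is then scalar near $D=I$, and hence wherever it is defined. Support $D_1,D_2$ on two rows and two columns carrying a nonzero submatrix $X_0$ of $X$. The displayed matrix is similar to $X_0D_2X_0^\top D_1$, which cannot be scalar for every $D_1$. □

Call a weight *separating on $K$* if its support is exactly $K$ and its entries there are distinct. In the rectangular model, require distinct absolute values.

**Proposition A.3.** *Generically, the differential of $\lambda_K$ on flexes has rank $\min\{\delta,k,r-t\}$. A separating weight on $K$ exists in each of these cases:*

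1. *the rectangular model with $k=\delta+1$;*
2. *the Gram model with $k=\delta+2$;*
3. *the Gram model with $k=r>\delta+t$.*

*Proof.* Fix generic column and row spaces, and rotate the frames within them. The rotation group is connected, so each rank condition below holds for almost all rotations or for almost none. Signed permutations of determinant one permute the spectral indices. The almost sure statements are therefore invariant under index permutations. Fubini's theorem turns them into generic statements about $M$.

Let $\mathcal S_K$ be the space of weights supported in $K$, and suppose it is nonzero. By the symmetry, no coordinate in $K$ vanishes identically on it. Likewise, in the Gram model, $d_i=d_j$ holds identically for every pair in $K$ or for none. A vector space is not a finite union of proper subspaces. Hence either $\mathcal S_K$ contains a separating weight, or all its elements are constant on $K$.

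In the rectangular model, the same argument applies to $|d_i|=|d_j|$. The second alternative would put one of finitely many sign vectors in $\mathcal S$. Lemma A.2 excludes this when $\delta>0$, while $\mathcal S=\mathbb R^r$ when $\delta=0$. So a nonzero $\mathcal S_K$ always contains a separating weight.

Suppose now that a weight $d$ is separating on all $r$ indices, and put $\mathsf d=\operatorname{diag}(d)$. Let $S\in L$ have zero diagonal. Apply Eq. (4) to the maps $S\mapsto\operatorname{diag}(O^\top SO')$ on $L$, and pair the derivative with $d$.

- In the Gram model, $\operatorname{tr}((\mathsf dS-S\mathsf d)R)=0$ for all skew $R$. Hence $(d_i-d_j)S_{ij}=0$.
- In the rectangular model, both $\mathsf dS$ and $S\mathsf d$ are symmetric. Hence $(d_i^2-d_j^2)S_{ij}=0$.

In both models $S=0$. Thus $\dim L=\dim\operatorname{diag}L<r$, and Lemma A.1 shows that this dimension is $\delta$.

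If no such weight exists, the alternatives above and Lemma A.1 give $\dim\mathcal S=t$, so $\dim\operatorname{diag}L=r-t$. Both $\delta$ and $r-t$ are always upper bounds. Therefore $\dim\operatorname{diag}L=\min\{\delta,r-t\}$ in either case. Some set of that many coordinates is independent on $\operatorname{diag}L$. By symmetry every such set is, which gives the rank formula.

For the last claim, use $\dim\mathcal S_K\ge k-\delta$. This dimension is positive in case 1 and at least two in case 2. In case 3 it exceeds $t$, the dimension of the constant weights. □

**Proof of Theorem 1.** The map $\varphi(M)=(M_G,\lambda_K(M))$ has constant rank $N-\delta+\min\{\delta,k,r-t\}$ near a generic point. Apply the constant rank theorem. □

## B UNIQUENESS

It suffices to prove generic uniqueness in the three cases of Proposition A.3. In each, $\varphi$ is generically an immersion. Suppose generic uniqueness fails.

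**A smooth partner.** The matrices having a second completion with the same $\lambda_K$ then contain an open set. Choose a partner $\tau(M)\ne M$ semialgebraically, so that $\varphi\circ\tau=\varphi$. On a small open set $\varphi$ is injective, and so is $\tau$. Hence $\tau$ sends only a lower-dimensional subset to nongeneric or lower-rank matrices. Shrink to an open set $\mathcal U$ where $\tau$ is smooth and both $M$ and $M'=\tau(M)$ are generic. Primes refer to $M'$, and $\Delta=M-M'$.

The identity $d\varphi_{M'}\,d\tau=d\varphi_M$ shows that $d\tau$ is invertible and that the two differentials of $\varphi$ have equal images. By Eq. (2), $M$ and $M'$ have the same spectral stresses with weights supported in $K$.

Take one, $\Omega$, with a separating weight $d$. By Eq. (3), $u_i$ and $u_i'$ are eigenvectors of $\Omega$ with eigenvalue $d_i$ in the Gram model. In the rectangular model they are eigenvectors of $\Omega\Omega^\top$ with eigenvalue $d_i^2$, and $v_i,v_i'$ are likewise eigenvectors of $\Omega^\top\Omega$. Therefore

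$$u_i^\top u_j'=v_i^\top v_j'=0\qquad\text{if }i\ne j\text{ and }\{i,j\}\cap K\ne\emptyset.\tag{5}$$

For $i\in K$, evaluating $u_i'^\top\Omega v_i$ in two ways gives $u_i^\top u_i'=v_i^\top v_i'=:c_i$. Let $\ell$ count the indices $i\in K$ with $|c_i|<1$.

**Rescalings that preserve the pair.** Let $J$ be the Jacobian at $D=I$ of $D\mapsto\lambda_K(D\cdot M)-\lambda_K(D\cdot M')$. In the Gram model,

$$J_{ia}=\lambda_i(U_{ai}^2-U_{ai}'^2).$$

In the rectangular model the entry is half of this for a row index, with the same formula in $V,V'$ for a column index. Put $m=\operatorname{rank}J$ and $\rho=\operatorname{rank}(U^\top\Delta V')$. Shrink $\mathcal U$ so that $\ell$, $m$ and $\rho$ are constant.

We have $\sum_id_i\lambda_iU_{ai}^2=(\Omega M^\top)_{aa}$, which involves only observed entries. The same holds for columns, so $d^\top J=0$. Rows of $J$ with $|c_i|=1$ vanish. Consequently

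$$m\le k-1,\qquad\text{and}\qquad m<\ell\ \text{ unless }\ \ell=0.\tag{6}$$

Fix $M\in\mathcal U$ and define $\Psi(D)=D^{-1}\cdot\tau(D\cdot M)$ near $I$. A direction $e$ of rescaling moves $M$ and $M'$ with velocities $\dot M$ and $\dot M'$. It lies in $\ker d\Psi_I$ exactly when $d\tau(\dot M)=\dot M'$. Apply the injective map $d\varphi_{M'}$. The observed entries agree automatically, so the condition is $Je=0$.

The same calculation at $D\cdot M$ shows that $\Psi$ has constant rank $m$. Hence

$$\mathcal D=\{D\text{ near }I:\ \tau(D\cdot M)=D\cdot M'\}$$

is a manifold with tangent space $\ker J$ at $I$. If $B$ indexes a column basis of $J$, the entries of $D$ outside $B$ are free local coordinates on $\mathcal D$. We now show that $\ell\le m$ in both models.

**The rectangular model.** By Eq. (5), for $i\in K$,

$$\Delta v_i'=\lambda_i(c_iu_i-u_i')\perp\operatorname{col}U,\qquad \Delta^\top u_i=\lambda_i(v_i-c_iv_i')\perp\operatorname{col}V'.\tag{7}$$

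The vectors $\Delta v_i'$ are mutually orthogonal. So $\Delta$ has rank $\ell$ on $\mathcal Q=\operatorname{span}\{v_i':i\in K\}$.

For $D\in\mathcal D$ and $i,j\in K$, write the $i$th left singular vector of $D\cdot M$ as $D_1^{1/2}p_i(D)$. Write the $j$th right singular vector of $D\cdot M'$ as $D_2^{1/2}q_j(D)$. Then $p_i\in\operatorname{col}U$ and $q_j\in\operatorname{col}V'$, and Eq. (7) for the rescaled pair gives $p_i^\top D_1\Delta D_2q_j=0$.

Differentiate at $I$. The terms containing $\dot p_i$ or $\dot q_j$ vanish by Eq. (7). By bilinearity,

$$\sum_{\text{rows }a}e_a\,p_a(\Delta q)_a+\sum_{\text{columns }b}e_b\,(\Delta^\top p)_b\,q_b=0$$

for all $e\in\ker J$, $p\in\operatorname{span}\{u_i:i\in K\}$ and $q\in\mathcal Q$.

Split $B$ into row indices $B_1$ and column indices $B_2$. Since $m<k$, we can choose $p\ne0$ vanishing on $B_1$. Take any $q\in\mathcal Q$ vanishing on $B_2$. Only free coordinates of $e$ remain in the sum, so $p_a(\Delta q)_a=0$ for every $a$.

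By general position, $p$ has at most $r-1$ zeros. Thus $\Delta q$ has at most $r-1$ nonzero entries. It is also orthogonal to $\operatorname{col}U$, so general position gives $\Delta q=0$. These vectors $q$ have codimension at most $|B_2|$ in $\mathcal Q$. Hence $\ell\le|B_2|\le m$.

**The Gram model.** Write $\Delta=\Delta_K+\Delta_0$, where $\Delta_K=\sum_{i\in K}\lambda_i(u_iu_i^\top-u_i'u_i'^\top)$. By Eq. (5), the summands of $\Delta_K$ and the matrix $\Delta_0$ have mutually orthogonal ranges. Also $U^\top\Delta_KU'=0$, and the rows of $U^\top\Delta_0U'$ indexed by $K$ vanish. Therefore

$$\rho\le r-k,\qquad \operatorname{rank}\Delta=2\ell+\operatorname{rank}\Delta_0\ge2\ell+\rho.\tag{8}$$

We claim that for every column basis $B$ of $J$,

$$\operatorname{rank}\Delta_{SS}\le\rho\qquad\text{whenever }S\cap B=\emptyset\text{ and }|S|+m\le r.\tag{9}$$

By general position, there is an $n\times|S|$ matrix $Y$ with columns in $\operatorname{col}U$ that is zero on the rows $B$ and the identity on the rows $S$. Choose $Y'$ likewise in $\operatorname{col}U'$. For $D\in\mathcal D$, the matrix $U^\top D\Delta DU'$ has rank $\rho$. So $(DY)^\top\Delta(DY')$ has rank at most $\rho$.

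Give the free entries of $D$ the values $1+e_a$ on $S$ and $1$ elsewhere. The dependent entries multiply zero rows of $Y$ and $Y'$. Thus $DY=Y+E$ and $DY'=Y'+E$, where $E$ is $\operatorname{diag}(e)$ on the rows $S$ and zero elsewhere. The rank bound on $(Y+E)^\top\Delta(Y'+E)$ is a polynomial condition that holds for all small $e$. It therefore holds for all $e$. Put $e=s\mathbf 1$, divide by $s^2$ and let $s\to\infty$. This proves Eq. (9).

Next, $m\le k-2$. In case 2, every weight in $\mathcal S_K$ annihilates $J$, and $\dim\mathcal S_K\ge2$. In case 3, we have $\rho=0$ and $m\le r-1$. The columns of $J$ sum to zero because eigenvectors have unit length. So each index $a$ lies outside some column basis, and Eq. (9) with $S=\{a\}$ gives $\Delta_{aa}=0$. But $\Delta_{aa}=\sum_iJ_{ia}$. Hence the independent vectors $\mathbf 1$ and $d$ both annihilate $J$.

By Eq. (8), we now have $\rho+2+m\le r$. A symmetric matrix of rank above $\rho$ has a nonsingular principal submatrix of size $\rho+1$ or $\rho+2$. Indeed, each nonzero Schur complement has a nonsingular principal pivot of size one or two. So Eq. (9) shows that deleting the rows and columns $B$ from $\Delta$ leaves rank at most $\rho$. Thus $\operatorname{rank}\Delta\le\rho+2m$, and Eq. (8) gives $\ell\le m$.

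**Shared vectors force equality.** By Eq. (6), $\ell=0$ in both models. Hence $J=0$, and $\mathcal D$ is a neighborhood of $I$. Fix $i\in K$. For all nearby $D$, the matrices $D\cdot M$ and $D\cdot M'$ share their $i$th spectral value and, up to a common sign, its left and right vectors.

Put $\Sigma=\Lambda^{1/2}$ in the Gram model. In the rectangular model put $\Sigma=\Lambda$ and take $D_2=I$. Let $\sigma_j$ be the diagonal entries of $\Sigma$, and let $\xi(D)$ be the $i$th unit eigenvector of $\Sigma U^\top D_1U\Sigma$. At $I$ it is the $i$th coordinate vector. Its derivative in the $a$th entry of $D_1$ has $j$th coordinate

$$\frac{\sigma_i\sigma_j\,U_{ai}U_{aj}}{\sigma_i^2-\sigma_j^2}\qquad(j\ne i).$$

Since $U_{ai}\ne0$ and the rows of $U$ span $\mathbb R^r$, the vectors $\xi(D)$ span $\mathbb R^r$.

In the rectangular model, the shared right vector is $V\xi(D)$. It lies in $\operatorname{col}V'$ and in $\ker\Delta$. Hence $\operatorname{col}V=\operatorname{col}V'$ and $\Delta V=0$, so $\Delta=0$.

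In the Gram model, the shared vector is proportional to $D^{1/2}U\Sigma\xi(D)$. Hence $\operatorname{col}U=\operatorname{col}U'$ and $\Delta DU\Sigma\xi(D)=0$. Now $\Delta=\Delta UU^\top$, and $U^\top DU\Sigma\xi$ is a positive multiple of $\Sigma^{-1}\xi$. So $\Delta U=0$ and again $\Delta=0$.

This contradicts $M'\ne M$. It proves Theorem 2(c) and the sufficiency in Theorem 2(a). □

## C THE THRESHOLD CASE AND THE COROLLARIES

**Nonuniqueness.** If $\delta+t>r$, Theorem 1 gives a continuum of isospectral completions. Suppose $\delta+t=r$, take $k=r$, and work on rank-$r$ matrices with simple $\lambda$.

If a smooth semialgebraic map has generic rank $h$, the fiber through a generic point contains only points of rank $h$. Indeed, the other points have an image of dimension below $h$, whose preimage has empty interior. Since $\varphi$ has generic rank $N$, the isospectral completions of $M$ form a discrete semialgebraic set. They are therefore finite in number.

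If a rectangular mask is empty, $-M$ is a second solution. If a Gram mask has no off-diagonal entry, negate the first row and column. In the remaining cases, add the diagonal to $G$ when $t=1$. This preserves $\delta$ and $t$, and can only remove completions.

By the fact above, the rank-$r$ completions with simple $\lambda$ form a manifold $\mathcal C$ of dimension $\delta$. The spectrum maps $\mathcal C$ into

$$\mathcal W=\{\lambda_1>\dots>\lambda_r>0\},$$

intersected with $\{\sum_i\lambda_i=\operatorname{tr}M\}$ when $t=1$. This target is convex and has dimension $\delta$. The map is proper, since the spectrum bounds the Frobenius norm, and $\lambda(M)$ is a regular value. For a proper smooth map into a connected manifold of equal dimension, the number of preimages has the same parity at all regular values.

Some value in $\mathcal W$ has no preimage. If $t=0$, then $\lambda_1$ is at least the absolute value of an observed entry, which is generically nonzero. If $t=1$, some $2\times2$ principal submatrix is fully observed. It is generically positive definite, so interlacing bounds $\lambda_2$ away from zero. The parity is therefore even, and $M$ has a partner. This completes Theorem 2. □

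**Proof of Corollary 3.** Near $M$, the bound holds because $\varphi$ is an immersion. For large $M'$, it holds because $\|\lambda(M')\|=\|M'\|_F$. On the remaining compact set, the expression in parentheses is continuous and, by Theorem 2(a), positive. □

**Proof of Corollary 4.** For almost every fixed $\lambda$, Lemma A.2 shows that $\nabla f(\lambda)\notin\mathcal S$ for almost all frames. By Fubini's theorem, almost every $M$ has a flex along which $f$ has nonzero derivative. At a generic point, every flex is tangent to a curve of completions. □
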